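# Arithmetic Limits of the Grid Power–Delay Tradeoff in Energy Harvesting Aided Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the link of Zhang, Chen, Han and Cao, in which a finite battery and the power grid supply the transmission and circuit power. Their formulation rounds battery withdrawals to a lattice. We determine how far the delay law can improve when this rounding is removed. The inputs are independent finite-state Markov chains, some harvest value refills the battery, and the data arrivals have positive asymptotic variance.

Let the load equal the capacity of the link without the grid, and let the grid budget be $\varepsilon\to0$. With rounding, the minimum mean delay is $\Theta(1/\varepsilon)$. Without rounding, it depends on the arithmetic of the packet energies. For rational parameters, $b$ bits per packet and $N$ channel uses per slot, every policy has delay $\Omega\big(1/(\varepsilon\log^{d-1}(1/\varepsilon))\big)$, where $d=N/\gcd(N,2b)$. For every $N$ and $b$ we construct a link attaining this bound. For suitable real parameters the delay diverges arbitrarily slowly, yet it never follows a power law $\varepsilon^{-a}$ with $0<a<1$.

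Finally, we exhibit a link whose marginal grid power is a devil's staircase on an interval of higher loads. At excess power $\varepsilon$, its delay is $\Theta\big(1/(\varepsilon\log(1/\varepsilon))\big)$ on a Cantor set of these loads and $O(\log(1/\varepsilon))$ at the others.

## I. Introduction

Energy harvesting allows a wireless transmitter to obtain most of its energy from the environment. Since the harvest is random, a grid connection is often kept to control the delay. A basic design question is how much delay a small amount of grid power can remove.

The tradeoff between power and delay has been studied extensively for links without a battery. In [2], it was shown for strictly convex power functions that operating within $\varepsilon$ of the minimum power requires delay $\Omega(\varepsilon^{-1/2})$. In [3], delay $O(\log(1/\varepsilon))$ was achieved where the minimum power is locally linear in the load. In [4], whole packets and monotone policies were considered. Depending on the load, the delay there is bounded, $\Omega(\log(1/\varepsilon))$ or $\Omega(1/\varepsilon)$.

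For links with a battery, scaling laws with continuously adjustable power were derived in [5], and the joint allocation of harvested and grid energy was studied in [6]. In [1], delay minimization with whole packets, circuit power and an average grid constraint was formulated as a Markov decision process. In [7], a threshold policy was proved optimal when energy is counted in packets. In [8], delay-optimal harvesting policies were shown to be non-monotone in general.

In [1], [7] and [8], the battery level lies on a lattice. However, the energy needed to send $r$ packets in [1] involves $2^{2br/N}$, which is usually irrational. A battery that supplies exactly this energy leaves the lattice. It may then fall short of a packet by a tiny amount, which the grid can supply almost for free. This raises two questions: *how much can such near misses improve the delay law*, and *do the known laws for finite alphabets remain the only ones?*

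The main contributions are as follows. They assume finite-state inputs, a harvest value that refills the battery, and arrivals of positive asymptotic variance. The first three concern the *critical load*, which is the capacity of the link without the grid.

- We prove that the rounded model has delay $\Theta(1/\varepsilon)$. For the exact model we give a lower bound valid for all policies. With rational parameters it reads $\Omega\big(1/(\varepsilon\log^{d-1}(1/\varepsilon))\big)$, where $d=N/\gcd(N,2b)$.
- We construct static-channel links attaining this bound for every $N$ and $b$. By tuning the channel gain and the circuit power, we also obtain links whose delay grows more slowly than any prescribed function tending to infinity.
- We prove that the delay exponent, when it exists, is 0 or 1. In particular, the square-root law of [2] cannot occur.
- For an explicit link, we find a Cantor set of higher loads at which the delay is $\Theta\big(1/(\varepsilon\log(1/\varepsilon))\big)$.

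To our knowledge, such arithmetic power–delay laws have not appeared before. The queueing arguments adapt the fluctuation and buffer partitioning ideas of [2], [3]. The number-theoretic tools are classical [9]–[11], and devil's staircases caused by incommensurability are well known in physics [12].

Section II describes the model. Section III proves the general limits, and Section IV constructs links that attain them. Section V treats higher loads, and Section VI gives a numerical example. Section VII concludes. The proofs are in the Appendix.

## II. System Model and Problem Formulation

Slots have unit length. The channel gains $H_n>0$, the packet arrivals $A_n$ and the harvests $E_n$ are independent, irreducible, aperiodic finite-state Markov chains. As in [1], sending $r\ge1$ packets at gain $h$ takes energy
$$P(h,r)=\frac{\rho\sigma^2}{h}(\zeta^r-1)+C,\qquad \zeta=2^{2b/N},\tag{1}$$
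and $P(h,0)=0$. Here $\sigma^2$ is the noise power, $\rho\ge1$, $C\ge0$ is the circuit power, and $b,N$ are positive integers.

In slot $n$ the transmitter knows $H_n$ and the past. It has $Q_n$ packets in its buffer and energy $X_n$ in a battery of capacity $B$. It sends $R_n\in\{0,\dots,Q_n\}$ packets, withdraws $W_n\in[0,X_n]$, and buys $G_n=(P(H_n,R_n)-W_n)^+$ from the grid. Then
$$Q_{n+1}=Q_n-R_n+A_n,\qquad X_{n+1}=\min\{X_n-W_n+E_n,\,B\}.$$

In the *rounded model* of [1], the withdrawals, the harvests and $B$ are multiples of a fixed quantum. In the *exact model* there is no such restriction. We use the exact model unless stated otherwise.

Let $\lambda$ be the mean arrival rate. For a grid budget $p$, define
$$D(p)=\inf\Big\{\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb EQ_k\ :\ \limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb EG_k\le p\Big\}.$$
The infimum is over all randomized history-dependent policies. Following [1], we use this mean backlog as the measure of delay. We assume throughout that

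- **(A1)** some harvest value is at least $B$;
- **(A2)** $\lim_n n^{-1}\operatorname{Var}(A_1+\dots+A_n)>0$.

The letters $c$ and $K$ denote positive constants that depend only on the link and the arrival law. Their values may change between occurrences.

## III. Limits on the Delay of an Arbitrary Link

We first reduce the problem to one recharge cycle of a link that always has data. We then derive the limits from the sizes of the purchases possible within a cycle.

### A. Reduction to a recharge cycle

**Lemma 1.** For any sequence of rates, the greedy withdrawal $W_n=\min\{X_n,P(H_n,R_n)\}$ minimizes the cumulative grid energy at every time.

*Proof:* See Appendix A.

*Remark: This is a standard exchange argument; compare [6], [13]. It permits greedy withdrawal at every budget, since the rates of another policy can be computed from a simulated battery. No large Lagrange multiplier is needed, as it is in [1].*

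Fix a state $z^*$ of the chain $(H_n,E_{n-1})$ whose harvest is at least $B$. Each visit to $z^*$ starts a *cycle* with a full battery. The cycle lengths are i.i.d. copies of a variable $\tau$ that does not depend on the policy. The time to reach $z^*$ from any state has an exponential tail.

A *rule* is a causal, possibly randomized choice of rates and withdrawals during one cycle, with unlimited data and finite expected energy. Its *throughput* and *grid power* are the expected cycle totals divided by $\mathbb E\tau$. The critical load $\lambda_0$ is the supremum of the throughput over rules that buy nothing. For a price $\mu\ge0$ per packet, put
$$\Phi(\mu)=\sup_{\text{rules}}\{\mu\cdot\text{throughput}-\text{grid power}\},\qquad P_{\min}(\lambda)=\sup_{\mu\ge0}\{\mu\lambda-\Phi(\mu)\}.$$
The function $\Phi$ is convex, $\Phi(0)=0$, and $\lambda_0$ is a subgradient at 0. Hence $P_{\min}(\lambda_0)=0$. By (7) in Appendix B, every policy with finite mean backlog uses grid power at least $P_{\min}(\lambda)$.

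Fix $\bar r\ge1$ such that $P(h,r)>B+r$ for all $h$ and all $r>\bar r$. The next three lemmas hold in both models, each with its own $\Phi$ and $\lambda_0$.

**Lemma 2.** The supremum defining $\lambda_0$ is attained. There is a constant $K_1$ such that, for $0<\mu\le1$, the value $\Phi(\mu)$ is attained by a rule with rates at most $\bar r$ and purchases at most $K_1\mu$ per slot. In the exact model this rule can be chosen to withdraw greedily.

**Lemma 3.** Let $\mu,\mu+s\in[0,1]$ with $s\neq0$, and let $\lambda$ be a subgradient of $\Phi$ at $\mu$. Put $\Psi=\Phi(\mu+s)-\Phi(\mu)-s\lambda$. Then
$$D(P_{\min}(\lambda)+\varepsilon)\ \ge\ \frac{c|s|}{\varepsilon+\Psi}-K\Big(1+\frac{\mu}{|s|}\Big).$$

**Lemma 4.** Consider rules with rates at most $\bar r+1$, and let $v,w\in(0,1]$.

(a) If some rule has throughput at least $\lambda+w$ and grid power at most $p$, then $D(p)\le K/w$.

(b) Let $0\le s\le\mu\le1$. Suppose that for each $u\in\{-v,w\}$ some rule has throughput $\lambda+u$ and grid power at most $p+\mu u+s|u|$. Then, for all $L\ge0$,
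$$D\big(p+2sw+Kv^{-2}e^{-cvL}\big)\le K(L+1/w).$$

*Proof:* See Appendices A–C.

### B. The delay at the critical load

We begin with the formulation of [1].

**Theorem 1.** In the rounded model at its critical load, $D(\varepsilon)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$.

For the exact model, call $B$, the harvest values and the numbers $P(h,r)$ with $1\le r\le\bar r$ the *energies* of the link. Let $\mathcal S_n$ be the set of positive numbers that are signed sums of at most $2n$ energies, with repetition allowed. Put
$$\gamma(n)=\min\mathcal S_n.$$

**Theorem 2.** Let $\lambda=\lambda_0$. Then $D(\varepsilon)\to\infty$ as $\varepsilon\to0$, and for small $\varepsilon$,
$$\frac{c\,\gamma(\lceil K\log(1/\varepsilon)\rceil)}{\varepsilon}\ \le\ D(\varepsilon)\ \le\ \frac K\varepsilon.\tag{2}$$
Suppose further that the link is *rational*, meaning that $B$, $C$, the harvest values and all ratios $\rho\sigma^2/h$ are rational. Then
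$$D(\varepsilon)\ \ge\ \frac{c}{\varepsilon\log^{d-1}(1/\varepsilon)},\qquad d=\frac{N}{\gcd(N,2b)}.\tag{3}$$

*Proof:* See Appendix D for both theorems.

*Remark: Cycles much longer than $\log(1/\varepsilon)$ are too rare to matter. The bound says that the cheapest purchase possible in the remaining cycles limits the value of the grid.*

For arbitrary real energies, $\gamma(n)$ may decrease very fast. One might expect a suitable rate of decrease to produce any exponent between 0 and 1. This is impossible.

**Theorem 3.** Let $\lambda=\lambda_0$. Then
$$\limsup_{\varepsilon\to0}\frac{\log D(\varepsilon)}{\log(1/\varepsilon)}=1\qquad\text{or}\qquad\liminf_{\varepsilon\to0}\frac{\log D(\varepsilon)}{\log(1/\varepsilon)}=0.$$

*Proof:* See Appendix E.

## IV. Links That Attain the Limits

Take a static channel, and write $P(r)$ for $P(h,r)$. Let $M\ge1$. Choose $\Delta>0$ and a multiple $B$ of $\Delta$ such that
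$$\Delta\le\min\{P(1),P(2)-P(1)\},\qquad P(M)+\Delta\le B<\min\{P(M+1),P(M)+P(1)\}.\tag{4}$$
This is possible for every sufficiently small $\Delta$. A full battery then pays for $M$ packets but not for $M+1$.

Let the harvests be i.i.d. on $\{0,\Delta,\dots,B\}$, each value having probability at least $\eta>0$. Put $\pi=\Pr(E_n<B)$. If $M\ge2$, we require $\pi\le1/(2M+1)$. We call this a *test link of order $M$*. Its harvests lie on a lattice, as in [1], and only its withdrawals are exact.

A *word* is a sequence $(r_1,\dots,r_k)$ in $\{1,\dots,M\}$ with $k\ge2$ and $r_1=M$. Its *shortfall* is the number in $(0,\Delta]$ congruent to $\sum_iP(r_i)$ modulo $\Delta$. Let $\gamma^+(n)$ be the least shortfall of a word of length at most $n$.

**Lemma 5.** On a test link at its critical load, for all $n\ge2$ and $\varepsilon>0$,
$$D(\varepsilon)\le K\max\{\eta^{-n},\ \gamma^+(n)/\varepsilon\}.$$

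*Proof:* See Appendix F.

**Theorem 4.** Consider a test link of order $M$ at its critical load.

(a) If $P(1)/\Delta$ is irrational, then $D(\varepsilon)=o(1/\varepsilon)$.

(b) If the link is rational and $M\ge d-1$, then
$$D(\varepsilon)=\Theta\Big(\frac1{\varepsilon\log^{d-1}(1/\varepsilon)}\Big).$$

*Proof:* See Appendix G.

*Remark: Thus (3) is sharp for every $N$ and $b$. The values $N=5$ and $b=1$ used in [1] give the fourth power of the logarithm.*

Some arithmetic assumption is necessary for any quantitative lower bound.

**Theorem 5.** Let $f$ be positive, nondecreasing and unbounded. Consider test links of order 2 with all parameters fixed except $(h,C)$, which ranges over an open set on which $C>0$ and (4) holds. For a dense set of pairs $(h,C)$, the delay at the critical load satisfies
$$D(\varepsilon)=o\big(f(1/\varepsilon)\big).$$

*Proof:* See Appendix H.

*Remark: The estimate holds along all small budgets. For example, a static link with finite alphabets can have delay $o(\log\log(1/\varepsilon))$, although every rounded version of it has delay $\Theta(1/\varepsilon)$ at its own critical load.*

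## V. Loads Above the Critical Load

The arithmetic law is not confined to a single load. Write $\|x\|$ for the distance from $x$ to the nearest integer. A number $\theta$ is *badly approximable* if $\inf_{k\ge1}k\|k\theta\|>0$. Every quadratic irrational has this property.

**Theorem 6.** Consider a test link of order 1 with $P(1)/\Delta$ badly approximable. There are $\lambda_1>\lambda_0$ and a Cantor set $\mathcal C\subset[\lambda_0,\lambda_1]$ of Hausdorff dimension zero with the following properties.

(a) On $(\lambda_0,\lambda_1)$, the derivative $P_{\min}'$ exists and is continuous and nondecreasing. It is locally constant exactly off $\mathcal C$.

(b) For each $\lambda\in(\lambda_0,\lambda_1)$, as $\varepsilon\to0$,
$$D(P_{\min}(\lambda)+\varepsilon)=\begin{cases}\Theta\Big(\dfrac1{\varepsilon\log(1/\varepsilon)}\Big),&\lambda\in\mathcal C,\\[2mm] O(\log(1/\varepsilon)),&\lambda\notin\mathcal C.\end{cases}$$

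*Proof:* See Appendix I.

*Remark: Without a battery, finite alphabets give a piecewise linear minimum power with isolated corners. Here there are no corners in the interval, but uncountably many loads have nearly the $1/\varepsilon$ delay associated with a corner.*

## VI. Numerical Example

Take $N=4$, $b=1$, $\rho\sigma^2/h=6$, $C=1$ and $B=5$, with harvests uniform on $\{0,1,\dots,5\}$ and Bernoulli arrivals. Then $P(1)=6\sqrt2-5\approx3.485$ and $P(2)=7$. This is a rational test link of order 1 with $\Delta=1$ and $d=2$, so Theorems 4 and 6 both apply.

The words of lengths 3, 33 and 1121 have shortfalls of about $0.456$, $0.0143$ and $0.00042$. Each shortfall is the grid energy that sends a whole packet after a suitable harvest history. The smaller ones are extremely rare. Our laws are asymptotic, and we do not claim a large gain at moderate budgets.

## VII. Conclusion

We have determined how much the critical-load delay law of [1] can change when battery withdrawals are exact, under (A1) and (A2). For rational links the largest possible gain over $1/\varepsilon$ has order $\log^{d-1}(1/\varepsilon)$, where $d$ is the algebraic degree of $2^{2b/N}$. For real parameters the delay can diverge arbitrarily slowly, but it cannot obey an intermediate power law. In a simple link, the arithmetic law extends to a Cantor set of higher loads.

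## Appendix

### A. Proofs of Lemmas 1 and 2

For Lemma 1, use primes for another withdrawal sequence. Let $S$ be its cumulative grid energy minus that of the greedy sequence. We show by induction that $S\ge(X'-X)^+$.

Since $G'\ge P-W'$ and $G=P-W$,
$$S+G'-G\ge(X'-W')-(X-W).$$
The left side is also nonnegative. This is clear if $G=0$. If $G>0$, then $X-W=0$, so the right side is nonnegative. Adding the harvest and clipping at $B$ cannot increase the positive part of the difference of levels. This completes the induction.

For Lemma 2, let $V_\mu$ be the optimal expected sum of $\mu R_n-G_n$ from a given state to the end of the cycle. It is nondecreasing in the battery level. A rate above $\bar r$ has negative reward and is worse than idling. In the exact model we may use greedy withdrawals by Lemma 1.

In either model, finitely many actions remain in each state, rewards are bounded, and the remaining cycle length has an exponential tail. Hence a maximizer of the Bellman equation gives an optimal rule. The same argument, with purchases forbidden, shows that $\lambda_0$ is attained.

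Finally, each reward is at most $\mu\bar r$, so $0\le V_\mu\le K\mu$. An optimal action therefore satisfies $0\le\mu\bar r-G_n+K\mu$. ∎

### B. Proof of Lemma 3

Fix a policy within the budget, with finite mean backlog $\bar Q$, and consider slots $t,\dots,t+n-1$. Condition on the whole arrival sequence $\mathcal A$, which is independent of the channel and harvests. Let $S$ and $\Gamma$ be the conditional expected service and grid energy in these slots. For a constant $K_0$ and all $\nu\in[0,1]$,
$$\nu S-\Gamma\le n\Phi(\nu)+K_0\nu.\tag{5}$$

To see this, let the policy idle after the window. The initial incomplete cycle contributes at most $K\nu$. In each cycle starting in the window, the policy is conditionally a rule and contributes at most $\Phi(\nu)\mathbb E\tau$. By Wald's identity, the expected number of such cycles is at most $n/\mathbb E\tau+K$. Since $\Phi(\nu)\le\nu\bar r$, (5) follows.

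Put $Z=\Gamma-\mu S+n\Phi(\mu)+K_0\mu$. Applying (5) at $\mu$ and at $\mu+s$ gives
$$Z\ge0,\qquad Z\ge s(S-n\lambda)-n\Psi-K_0|s|.$$
If $\hat A$ is the number of arrivals in the window, then $S=\hat A+\mathbb E[Q_t-Q_{t+n}\mid\mathcal A]$. Since $\Psi\ge0$,
$$\frac Z{|s|}+\mathbb E[Q_t+Q_{t+n}\mid\mathcal A]\ \ge\ \big(\operatorname{sgn}(s)(\hat A-n\lambda)\big)^+-\frac{n\Psi}{|s|}-K_0.\tag{6}$$
By (A2) and the central limit theorem for finite Markov chains, the positive part has expectation at least $c\sqrt n-K$, uniformly in $t$.

Now average over $t<T$. Because $\bar Q<\infty$, the average of $\mathbb ES$ tends to $n\lambda$ along some sequence $T\to\infty$. Inequality (5) also holds for any fixed $\nu>1$ with a different constant, so letting $n\to\infty$ in it shows that
$$\text{mean grid power}\ \ge\ \nu\lambda-\Phi(\nu)\qquad(\nu\ge0).\tag{7}$$

For fixed $n$, the identity $P_{\min}(\lambda)=\mu\lambda-\Phi(\mu)$ shows that the average of $\mathbb EZ$ has upper limit at most $n\varepsilon+K_0\mu$ along the same sequence. Hence (6) gives
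$$2\bar Q\ge c\sqrt n-n\delta-K(1+\mu/|s|),\qquad\delta=(\varepsilon+\Psi)/|s|.$$
Taking $n=\lfloor(c/2\delta)^2\rfloor$ proves the lemma. ∎

### C. Proof of Lemma 4

Idle until the first cycle starts. In each cycle, follow a rule, making its withdrawals but omitting any planned packets that are not in the buffer. Omissions do not increase the purchases.

Let $\phi\ge0$ solve the Poisson equation
$$\phi(a)=\mathbb E[A_1-\lambda+\phi(A_1)\mid A_0=a].$$
At the start of cycle $i$, let $q_i$ be the backlog and $a_i$ the last arrival value, and put $\tilde q_i=q_i+\phi(a_i)$. Choose the rule with $u_i=-v$ if $\tilde q_i<L$, and the rule with $u_i=w$ otherwise. In part (a), take $L=0$ and always use the given rule, so that $u_i\ge w$.

Let $I_i$ be the number of omitted packets. Then
$$\tilde q_{i+1}=\tilde q_i+Y_i+I_i,\qquad\mathbb E[Y_i\mid\text{past}]=-u_i\mathbb E\tau,$$
where $|Y_i|\le K\tau_i$ and $0\le I_i\le((\bar r+1)\tau_i-q_i)^+$. In particular, $\tilde q_iI_i\le K\tau_i^2$.

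*Backlog.* For $x_i=(\tilde q_i-L)^+$ we have $x_{i+1}^2\le(x_i+Y_i+I_i)^2$. Hence
$$\mathbb Ex_{i+1}^2\le\mathbb Ex_i^2-2w\,\mathbb Ex_i+K.$$
The long-run average of $\mathbb Eq_i$ is therefore at most $L+K/w$. The backlog summed over cycle $i$ is at most $\tau_i(q_i+K\tau_i)$, and at most $n$ cycles start in $n$ slots. So the mean backlog is at most $K(L+1/w)$. This proves (a).

*Omitted packets.* Take $\theta=cv$ with $c$ small. When $\tilde q_i<L$, Taylor's formula and the exponential tail of $\tau$ give $\mathbb E[e^{-\theta Y_i}\mid\text{past}]\le1-cv^2$. Otherwise this expectation is bounded. Thus
$$\mathbb Ee^{-\theta\tilde q_{i+1}}\le(1-cv^2)\,\mathbb Ee^{-\theta\tilde q_i}+Ke^{-\theta L}.$$
The same tail gives $\mathbb EI_i\le K\mathbb Ee^{-\theta\tilde q_i}$. Therefore $\limsup_i\mathbb EI_i\le\iota:=Kv^{-2}e^{-cvL}$.

*Grid power.* Since $|u_i|\le2w-u_i$, the rule used in cycle $i$ has grid power at most $p+2sw+(\mu-s)u_i$. Sum over the cycles starting before slot $n$. By Wald's identity, $\mathbb E\tau$ times their expected number is $n+O(1)$. Telescoping the recursion for $\tilde q_i\ge0$ gives
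$$\mathbb E\tau\cdot\mathbb E\sum_iu_i\le\mathbb E\sum_iI_i+O(1)\le n\iota+o(n).$$
As $0\le\mu-s\le1$, the mean grid power is at most $p+2sw+\iota$. ∎

### D. Proofs of Theorems 1 and 2

*Upper bounds.* Take a rule attaining $\lambda_0$. With probability $c\varepsilon$, send one more packet in the first slot and buy the additional energy. This uses grid power at most $\varepsilon$ and raises the throughput by a constant multiple of $\varepsilon$. Lemma 4(a) gives $D(\varepsilon)\le K/\varepsilon$ in both models.

*Rounded model.* With rates at most $\bar r$, only finitely many purchases are possible. By Lemma 2, an optimal rule buys nothing at some fixed small price $s>0$. Thus $\Phi(s)=s\lambda_0$, and Lemma 3 with $\mu=0$ gives $D(\varepsilon)\ge c/\varepsilon-K$.

*Exact model.* Under greedy withdrawal, the battery level in slot $j$ of a cycle is a signed sum of at most $2j-1$ energies. Every positive purchase in the first $n$ slots therefore lies in $\mathcal S_n$.

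Take $s=\gamma(n)/(2K_1+B)\le1$. The optimal rule of Lemma 2 at price $s$ buys nothing in the first $n$ slots. Making it idle afterwards removes all purchases and costs at most $Ke^{-cn}$ in throughput. Hence
$$0\le\Phi(s)/s-\lambda_0\le Ke^{-cn}.\tag{8}$$
In particular, $\Phi'(0+)=\lambda_0$. Lemma 3 now yields
$$D(\varepsilon)\ge\frac{c}{e^{-cn}+\varepsilon/\gamma(n)}-K.$$
Letting $\varepsilon\to0$ and then $n\to\infty$ shows that $D(\varepsilon)\to\infty$. For $n=\lceil K\log(1/\varepsilon)\rceil$ we have $e^{-cn}\le\varepsilon\le B\varepsilon/\gamma(n)$. This gives (2), since the additive constant can be absorbed into $D(\varepsilon)$.

*Rational links.* We use the norm argument of Liouville and Perron [9]. Since $d$ is the reduced denominator of $2b/N$, the algebraic integer $\zeta$ generates $\mathbb Q(2^{1/d})$, which has degree $d$. A fixed integer multiple of every energy lies in $\mathbb Z[\zeta]$.

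Each $x\in\mathcal S_n$ therefore has field norm at least $c$ in absolute value. Its other $d-1$ conjugates have modulus at most $Kn$. Hence $\gamma(n)\ge cn^{-(d-1)}$, and (3) follows. ∎

### E. Proof of Theorem 3

By Theorem 2, both limits lie in $[0,1]$. Suppose the upper limit is below 1. Then $D(\varepsilon)\le\varepsilon^{-a}$ for some $a\in(0,1)$ and all small $\varepsilon$. Lemma 3 with $\mu=0$ gives
$$\Phi(s)/s-\lambda_0\ge c\varepsilon^a-\varepsilon/s.$$
Taking $\varepsilon=s^{2/(1-a)}$, we find a constant $\kappa$ such that
$$\Phi(s)/s-\lambda_0\ge s^\kappa\quad\text{for all small }s.\tag{9}$$

We next find a wide range of sizes in which no purchase is possible. Let $m$ be the number of energies, and fix an integer $J\ge2$. For small $x>0$, put $n=\lceil\log^2(1/x)\rceil$. We claim that $\mathcal S_n$ misses one of the intervals
$$\big[x^{J^{2j+1}},\,x^{J^{2j}}\big],\qquad j=0,\dots,m.$$

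Otherwise, choose an element of $\mathcal S_n$ in each. Their $m+1$ coefficient vectors lie in $\mathbb Z^m$ and have entries bounded by $2n$. By Cramer's rule they satisfy a nontrivial integer relation with coefficients bounded by $m!(2n)^m$. If $j$ is the first index with a nonzero coefficient, then
$$x^{J^{2j+1}}\le m\cdot m!(2n)^m\,x^{J^{2j+2}}.$$
This is false for small $x$, which proves the claim.

Write the missed interval as $[y^J,y]$, and set $s=y/K_1$. Take the optimal rule of Lemma 2 at price $s$, and make it idle after $n$ slots. Its positive purchases lie in $\mathcal S_n$ and are at most $y$, so they are below $y^J$.

By (9), its throughput is at least $\lambda_0+s^\kappa-Ke^{-cn}$. Since $y\ge x^{J^{2m}}$, this is at least $\lambda_0+s^\kappa/2$ for small $x$. Lemma 4(a) gives $D(y^J)\le Ky^{-\kappa}$. Letting $x\to0$ shows that the lower limit is at most $\kappa/J$, and $J$ is arbitrary. ∎

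### F. Proof of Lemma 5

On a test link, a cycle ends exactly when the harvest equals $B$. Call a rule *myopic* if it buys nothing and always sends as many packets as the battery can pay for.

We first show that sending more packets now gains at least a constant $c_0>0$ in expected cycle total, when later slots are used optimally without purchases.

- If $M\ge2$, the expected number of later packets is at most $M\pi/(1-\pi)\le1/2$. So $c_0=1/2$ works.
- If $M=1$, sending a packet lowers the battery by at most $P(1)$. The link that sent it can skip the other link's next transmission, after which it has at least as much energy. It loses at most one later packet, and none if the cycle ends at once. So $c_0=1-\pi$ works.

In particular, the myopic rule attains $\lambda_0$.

Fix a word $(r_1,\dots,r_k)$ with $k\le n$ and shortfall $y=\gamma^+(n)$. We construct a harvest history that realizes it. In slot 1 the myopic rule sends $M$ packets, and by (4) it leaves less than $P(1)$.

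Suppose less than $P(1)$ remains before the harvest for slot $i$. Some positive multiple of $\Delta$ then brings the level into $[P(r_i),P(r_i)+\Delta)$. By (4), both this harvest and this level are below $B$. For $i<k$, use this harvest. The rule sends $r_i$ packets and leaves less than $\Delta\le P(1)$.

For $i=k$, use the harvest smaller by $\Delta$. The level is then in $[P(r_k)-\Delta,P(r_k))$. Since $B$ and all harvests are multiples of $\Delta$, the level equals $P(r_k)-y$. The myopic rule sends $r_k-1$ packets.

This history has probability at least $\eta^n$. On it, toss a coin to decide whether to buy $y$ and send $r_k$ packets instead. Act myopically in all other slots. Choose the coin so that the overall probability of a purchase is
$$x=\min\{\eta^n,\varepsilon/y\}.$$
The grid power is at most $\varepsilon$, and the throughput is at least $\lambda_0+c_0x/\mathbb E\tau$. Lemma 4(a) completes the proof. ∎

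### G. Proof of Theorem 4

For (a), the words $(M,1,\dots,1)$ have dense shortfalls, so $\gamma^+(n)\to0$. Lemma 5 gives $\limsup_{\varepsilon\to0}\varepsilon D(\varepsilon)\le K\gamma^+(n)$ for every $n$.

For (b), we use the following transference theorem [11, Ch. V, Thm. VI]. Let $\theta\in\mathbb R^m$. Suppose no nonzero $k\in\mathbb Z^m$ satisfies both $|k|_\infty<X$ and $\|k\cdot\theta\|<\delta$. Then for every real $t$ there is $k\in\mathbb Z^m$ with
$$|k|_\infty\le\chi X,\qquad\|k\cdot\theta-t\|\le\chi\delta,\qquad\chi=\tfrac12\big(1+\lfloor X^{-m}\delta^{-1}\rfloor\big).$$
Taking $\delta=cX^{-m}$ makes $\chi$ constant, and translating $k$ only changes the target $t$. We obtain the following consequence.

**(T)** If $\|k\cdot\theta\|\ge c|k|_\infty^{-m}$ for all $k\ne0$, then for large $n$ every arc of $\mathbb R/\mathbb Z$ of length $Kn^{-m}$ contains a point $k\cdot\theta$ with $2\le k_i\le n$ for all $i$.

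The case $d=1$ is covered by Theorem 2. Otherwise, put $m=d-1$ and $\theta_r=P(r)/\Delta$ for $1\le r\le m$. By (1), the numbers $1,\theta_1,\dots,\theta_m$ form a basis of $\mathbb Q(\zeta)$. The norm argument of Appendix D therefore verifies the hypothesis of (T).

Consider words that start with $M$ and then contain $k_r$ copies of each $r\le m$. By (T), $\gamma^+(n)\le Kn^{-(d-1)}$. Apply Lemma 5 with the largest $n$ such that $\eta^{-n}\le\varepsilon^{-1/2}$. The resulting upper bound matches (3). ∎

### H. Proof of Theorem 5

Choose $\varepsilon_n\downarrow0$ with $\varepsilon_1<\Delta$ and $f(1/\varepsilon_n)\ge n\eta^{-n}$. It suffices to arrange that
$$\gamma^+(n)\le\varepsilon_{n+1}\quad\text{for all large }n.\tag{10}$$
Indeed, for $\varepsilon\in[\varepsilon_{n+1},\varepsilon_n]$, Lemma 5 then gives $D(\varepsilon)\le K\eta^{-n}\le Kf(1/\varepsilon)/n$.

The vector $\alpha=(P(1),P(2))$ is an invertible linear function of $(1/h,C)$. So we need to find a suitable $\alpha$ in any given closed disc $\mathcal B_1$ of admissible values. We use a one-sided form of Khintchine's construction of singular vectors [10].

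We build nested closed discs $\mathcal B_j$ and functions
$$\ell_j(\alpha)=k^{(j)}\cdot\alpha-m_j\Delta.$$
Here $m_j$ is an integer, and $k^{(j)}$ has positive integer entries whose sum $n_j$ increases strictly with $j$. The line $\ell_j=0$ will meet the interior of $\mathcal B_j$. For $j=1$, any sufficiently long $k^{(1)}$ allows this.

Given stage $j$, choose $k^{(j+1)}$ not parallel to $k^{(j)}$. Take it so long that $n_{j+1}>n_j$ and $k^{(j+1)}\cdot\alpha$ varies by more than $\Delta$ along the open chord $\ell_j=0$ of $\mathcal B_j$. Choose $m_{j+1}$ so that the new line crosses this chord.

Moving slightly along the new line, we reach an interior point of $\mathcal B_j$ at which
$$0<\ell_j<\varepsilon_{n_{j+1}}.$$
Let $\mathcal B_{j+1}\subset\mathcal B_j$ be a disc centred there on which these inequalities hold.

Take $\alpha\in\bigcap_j\mathcal B_j$. A word with letter counts $k^{(j)}$ has length $n_j$ and shortfall $\ell_j(\alpha)$. For $n_j\le n<n_{j+1}$ this gives $\gamma^+(n)<\varepsilon_{n_{j+1}}\le\varepsilon_{n+1}$, which is (10). ∎

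### I. Proof of Theorem 6

Put $\alpha=P(1)$, and let $y_k\in(0,\Delta)$ be the residue of $k\alpha$ modulo $\Delta$. By hypothesis, $y_1,\dots,y_n$ are at least $c/n$ apart. By (T), every subinterval of $(0,\Delta)$ of length $K/n$ contains one of $y_2,\dots,y_n$.

We consider prices $0<\mu<\min\{1,y_1,(P(2)-B)/K_1\}$. By Lemma 2, we may restrict attention to rates 0 and 1 with greedy withdrawal.

*1) The optimal rules have a threshold.* Define the value after transmission by
$$U_\mu(x)=\mathbb E\big[V_\mu(\min\{x+E,B\})\,\mathbf 1\{E<B\}\big].$$
For $x\le x'\le x+\alpha$,
$$0\le U_\mu(x')-U_\mu(x)\le\pi\min\{x'-x,\mu\}.$$
Indeed, the cycle continues with probability $\pi$. The link with less energy can then copy the other and buy at most $x'-x$ more. Alternatively, it can skip the other's first transmission.

It follows that sending is strictly optimal at levels of at least $\alpha$. At level $\alpha-y$, the advantage of sending over idling is
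$$F(y,\mu)=\mu-y+U_\mu(0)-U_\mu(\alpha-y).$$
This is positive at $y=0$, is at most $\mu-y$, and decreases in $y$ at a rate between $1-\pi$ and 1. It has a unique zero $t(\mu)\in(0,\mu]$. The optimal rules send when $y<t(\mu)$, idle when $y>t(\mu)$, and may do either at equality.

*2) The threshold is increasing and bi-Lipschitz.* Run one threshold rule on several links with the same harvests. Describe each link by $(j,z)$, where $j$ counts its packets and $z=\alpha j+{}$its battery level.

A decision producing the count $j'$ replaces $z$ by $\max\{z,\alpha j'\}$. A harvest then replaces $z$ by $\min\{z+E,\alpha j'+B\}$. If two links have equal counts, the one with more energy sends whenever the other does. Hence coordinatewise order is preserved.

Apply this to the starting pairs $(0,0)\le(0,\alpha-y)\le(1,\alpha)$. The first and third links always differ by exactly one packet. So starting with $\alpha-y$ rather than 0 yields zero or one extra packet, and at most $\pi$ in expectation.

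The function $U_\mu(x)$ is convex in $\mu$. Where it is differentiable, its derivative is the expected number of later packets under an optimal rule. Thus $F$ increases in $\mu$ at a rate between $1-\pi$ and 1. The difference quotients of $t$ therefore lie in $[1-\pi,(1-\pi)^{-1}]$.

*3) The staircase.* In the first $n$ slots of a cycle, the battery level is congruent to $-i\alpha$ modulo $\Delta$ for some $0\le i<n$. So every positive shortfall below $\Delta$ in these slots is one of $y_1,\dots,y_n$. Two rules that agree in these slots have throughputs within $K\pi^n$.

The throughput of an optimal rule is a subgradient of $\Phi$. The rule that always sends at equality agrees, for $n$ slots, with the optimal rules at slightly higher prices. Letting $n\to\infty$ shows that its throughput is $\Phi'(\mu+)$. Likewise, always idling at equality gives $\Phi'(\mu-)$. By mixing these two rules, every subgradient $\ell$ is the throughput of an optimal rule, whose grid power is $P_{\min}(\ell)$.

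We have two estimates.

- **(S1)** If $t$ avoids $y_1,\dots,y_n$ on an interval of prices, then all subgradients at these prices lie within $K\pi^n$ of one another.
- **(S2)** If $t(\mu)=y_k$, then $\Phi'(\mu+)-\Phi'(\mu-)\ge c\eta^k$.

The first holds because the optimal rules agree for $n$ slots. For the second, note that $k\ge2$, and use the history of Appendix F for the word of $k$ ones. It has probability at least $\eta^k$ and ends at a tie. By step 2, sending at this tie gains at least $1-\pi$ packets in expectation.

Choose a price $\mu_1$ in our range with $t(\mu_1)\notin\{y_k\}$, and put $\lambda_1=\Phi'(\mu_1)$. By (8), $\Phi'(0+)=\lambda_0$. The jumps of $\Phi'$ occur exactly where $t(\mu)\in\{y_k\}$, and these prices are dense. Hence $\Phi$ is strictly convex on $[0,\mu_1]$, and its conjugate $P_{\min}$ is continuously differentiable on $(\lambda_0,\lambda_1)$.

Let $\mathcal C$ be $[\lambda_0,\lambda_1]$ with the open jump intervals $(\Phi'(\mu-),\Phi'(\mu+))$ removed. These are exactly the intervals on which $P_{\min}'$ is locally constant. The set $\mathcal C$ is compact, and it has no isolated points because the jump prices are dense. By (S1), it is covered by $n+1$ intervals of length $K\pi^n$ for every $n$. So it is a Cantor set of dimension zero, which proves (a).

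*4) Upper bounds on the delay.* Put $\mu=P_{\min}'(\lambda)\in(0,\mu_1)$ and $p=P_{\min}(\lambda)$. If $\lambda\notin\mathcal C$, apply Lemma 4(b) with $s=0$, a small fixed $v=w$, and $L=K\log(1/\varepsilon)$. This gives delay $O(\log(1/\varepsilon))$.

If $\lambda\in\mathcal C$, choose $n$ of order $\log(1/\varepsilon)$ so that the bound in (S2) is at least $\sqrt\varepsilon$ for all $k\le n$. With $s=K/n$, each of $(\mu-s,\mu)$ and $(\mu,\mu+s)$ contains such a jump. Consequently,
$$P_{\min}(\lambda+u)\le p+\mu u+s|u|\qquad(|u|\le\sqrt\varepsilon).$$
Apply Lemma 4(b) with $v=\sqrt\varepsilon$, $w=\varepsilon/(4s)$ and $L=1/w$. For small $\varepsilon$, the excess power is at most
$$\varepsilon/2+K\varepsilon^{-1}e^{-cs/\sqrt\varepsilon}\le\varepsilon,$$
and the delay is $O(s/\varepsilon)=O\big(1/(\varepsilon\log(1/\varepsilon))\big)$.

*5) Lower bound on the delay.* Let $\lambda\in\mathcal C$. Choose the least $n$ with $\pi^n\le\varepsilon$, and put $s_0=c/n$ with $c$ small. The image of $[\mu-s_0,\mu+s_0]$ under $t$ contains at most one of $y_1,\dots,y_n$.

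If $t(\mu)$ is not among these points, (S1) applies to one of the two closed halves of the interval. If it is, then $\lambda\in\mathcal C$ forces $\lambda=\Phi'(\mu+)$ or $\lambda=\Phi'(\mu-)$, and (S1) applies to the corresponding open half.

In both cases there is $s\in\{-s_0,s_0\}$ with
$$\Phi(\mu+s)-\Phi(\mu)-s\lambda\le Ks_0\pi^n\le K\varepsilon.$$
Lemma 3 gives $D(p+\varepsilon)\ge c/(n\varepsilon)-Kn$. Since $n$ has order $\log(1/\varepsilon)$, this proves (b). ∎
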